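\documentclass[12pt, a4paper, fleqn]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{lmodern}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{\vspace{-1cm} Minimal packet length for Networked Control Systems with non-distributed plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noise-free linear plant is controlled by sending $L$ future input values at every time step over a network with independent drop-outs. The actuator plays the most recent packet, and acknowledgments travel only inside the sensor packets. The question of how large $L$ must be for mean-square stabilization by any causal control law is studied. For plants with fully actuated unstable modes, necessary and sufficient conditions are obtained in closed form when the sensor packets are either dropped independently or delayed by a constant. For every unstable, stabilizable plant, and also for bounded Markov sensor delays, the minimal length is shown to grow logarithmically in the inverse distance to the critical drop-out probability. The leading constant is determined for single-input plants and for plants whose dominant eigenvalues are semisimple.
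\end{abstract}

\section{Introduction}
In networked control systems (NCS), lost packets are commonly compensated by transmitting several future values of the actuating variable at once. A difficulty arises when acknowledgments are late. Each arriving packet then overwrites an input sequence that has been partly applied, and the controller does not know which sequence this was.

Palmisano, Steinberger and Horn \cite{Palmisano2020} solve the finite-horizon linear quadratic problem for such a loop. Their plant is non-distributed, which means that the age of the packet in use at the actuator can be attached to the state measurement. They assume that this age is bounded and provide one packet entry for each of its values. Under independent drop-outs no such bound exists, so the packet length $L$ has to be chosen. How long must the packets be?

Let $\alpha>1$ be the squared spectral radius of the plant and $q$ the drop-out probability of the control packets. The following answers are given:
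\begin{itemize}
\item Let the sensor packets be dropped independently with probability $s$. If the unstable modes are fully actuated, the loop can be stabilized in the mean-square sense if and only if $\alpha s<1$ and
\begin{align}
(1-\alpha q)(1-\alpha s)(1-qs) > (\alpha-1)(1-q)(1-s)\,(\alpha qs)^L. \label{eq:main}
\end{align}
Only one of the two networks is buffered, yet the condition is symmetric in $q$ and $s$.
\item For the same plants, a second closed-form condition holds for a constant sensor delay.
\item For every stabilizable plant, a finite $L$ suffices if and only if $\alpha q<1$. This holds for independent sensor drop-outs with $\alpha s<1$ and for the bounded Markov sensor delays of \cite{Palmisano2020}. The minimal length is of order $\ln\frac{1}{1-\alpha q}$. The leading constant is found for single-input plants, where it depends on the Jordan structure, and for plants with semisimple dominant eigenvalues.
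\end{itemize}
The lower bounds apply to nonlinear and time-varying control laws. The stabilizing laws are linear: they send the conditional mean of the actuator's buffer plus a correction.

For $L=1$, \eqref{eq:main} reduces to the known condition $\alpha(q+s-2qs)<1-qs$ for an invertible input matrix and exact measurements, see Imer, Y\"uksel and Ba\c{s}ar \cite{Imer2006} and Schenato et al.\ \cite{Schenato2007}. Likewise, the condition for a constant delay reduces to the scalar bound of Tan, Li and Zhang \cite{Tan2015}. For $L>1$, the closest work is that of Fischer, Dolgov and Hanebeck \cite{Fischer2013}. They give separate sufficient conditions for bounded and for unbounded cost as well as bounds on the minimal length, but assume that acknowledgments are always available.

Another approach is to work without acknowledgments and to build the packets from a given feedback law, as in \cite{Hekler2012} and \cite{Quevedo2013}. The stability tests obtained there concern that particular law. The idea of predicting with the expected value of the unknown buffered inputs appears in \cite{Hekler2012}. There are also approaches with additional processing at the actuator, see \cite{Gupta2010} for stabilizability conditions and \cite{Mingoia2026} for a recent scheme with consistency checks. The actuator considered here only stores the most recent packet and selects one of its entries.

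%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}
\subsection{Control loop}
The plant is
\begin{align}
x_{k+1} = Ax_k + Bu_k, \qquad x_k\in\mathbb{R}^n,\quad u_k\in\mathbb{R}^m,\quad k\in\mathbb{N}_0,
\end{align}
where $(A,B)$ is stabilizable and $\alpha=\rho(A)^2>1$. At every time step the controller sends a packet
\begin{align}
\tilde{u}_k = \big(\tilde{u}_k^{(0)},\dots,\tilde{u}_k^{(L-1)}\big)\in\mathbb{R}^{Lm}
\end{align}
of length $L\geq1$. It either arrives immediately ($\gamma_k=1$) or is dropped ($\gamma_k=0$). The age of the most recent packet at the actuator is $d_k=k-\max\{t\leq k:\gamma_t=1\}$, with $d_k=\infty$ before the first arrival. The actuator applies
\begin{align}
u_k = \begin{cases}\tilde{u}^{(d_k)}_{k-d_k} & d_k<L\\ 0&\text{else.}\end{cases}
\end{align}
As in \cite{Palmisano2020}, the sensor sends the pair $(x_k,d_{k-1})$, and $r_k$ denotes the age of the most recent sensor packet at the controller.

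\subsection{Information set}
The initial state $x_0$ is deterministic and known. With $\sigma_k=\max(k-r_k,0)$, the controller knows
\begin{align}
\mathcal{I}_k = \big\{(r_j,\,x_{\sigma_j},\,d_{\sigma_j-1})_{j\leq k},\ (\tilde{u}_j)_{j<k}\big\}
\end{align}
at time step $k$. A control law is any sequence of maps $\mathcal{I}_k\mapsto\tilde{u}_k$.

For fixed $x_0$ and a fixed law, $\mathcal{I}_k$ is determined by
\begin{align}
\cG_k = \big\{(r_j)_{j\leq k},\ (\gamma_t)_{t<\sigma_k}\big\}.
\end{align}
All necessary conditions are shown for arbitrary $\cG_k$-measurable packets. All constructed laws use only $\mathcal{I}_k$.

\subsection{Transition probabilities}
The $\gamma_k$ are independent with $\mathbb{P}(\gamma_k=0)=q\in(0,1)$, and $p=1-q$. Unlike in \cite{Palmisano2020}, delays and correlated drop-outs of the control packets are not considered. The sequence $\mathbf{r}=(r_0,r_1,\dots)$ is independent of $(\gamma_k)$ and follows one of three models:
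\begin{itemize}
\item[(N1)] \emph{Drop-outs.} Starting from $r_0=0$, and independently at each step, $r_{k+1}=r_k+1$ with probability $s\in(0,1)$ and $r_{k+1}=0$ otherwise.
\item[(N2)] \emph{Constant delay.} $r_k=r\geq1$ for all $k$.
\item[(N3)] \emph{The model of \cite{Palmisano2020}.} $\mathbf{r}$ is a Markov chain on $\{\underline{r},\dots,\overline{r}\}\subset\mathbb{N}_0$ with $\overline{r}\geq1$. Its transition probabilities satisfy $\Psi(a,a')>0\Leftrightarrow a'\leq a+1$.
\end{itemize}
(N2) is a special case of (N3). In all cases $k-r_k$ is non-decreasing, so $\cG_k\subseteq\cG_{k+1}$.

At time step $k$, the arrival of the stored packet is still unknown to the controller if $d_{k-1}<r_k$. The probability that this situation persists for $j$ steps decays like $\lambda^j$, where
\begin{align}
\lambda = \begin{cases} s&\text{for (N1)}\\ \rho(T)&\text{for (N3).}\end{cases}\label{eq:lambda}
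\end{align}
The matrix $T$ is indexed by the pairs $(a,d)$ with $\underline{r}\leq a\leq\overline{r}$ and $0\leq d<a$. Its entries are
\begin{align}
T_{(a,d),(a',d')} = \Psi(a,a')\,\big(p\,[d'=0]+q\,[d'=d+1]\big),
\end{align}
where $[\cdot]$ is the indicator of a statement.

Every pair leads to $(\overline{r},0)$ by steps with $d'=0$. From there, $(a,0)$ is reached in one step and $(a,d)$ through $(\overline{r},1),\dots,(\overline{r},d-1)$. Hence $T$ is irreducible. Its row sums are at most $1$, and the row $(\overline{r},\overline{r}-1)$ has a sum of at most $p$. Therefore $0<\lambda<1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Controller design}
\subsection{Stabilization problem}
The loop is called \emph{stabilizable with length $L$} if for every $x_0$ there is a control law with
\begin{align}
J = \sum_{k=0}^{\infty}\E\left\{x_k^TQx_k+u_k^TRu_k\right\}<\infty.
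\end{align}
This does not depend on the choice of $Q\succ0$ and $R\succ0$. Packets can be padded with zeros, so the admissible lengths are all $L\geq L_{\min}$ for some $L_{\min}\in\mathbb{N}\cup\{\infty\}$.

Let $(A_u,B_u)$ be the part of the plant that belongs to the eigenvalues of modulus at least $1$. The unstable modes are called \emph{fully actuated} if $B_u$ has full row rank. This includes every stabilizable plant with a single unstable mode. The size of the largest Jordan block among the eigenvalues of modulus $\rho(A)$ is denoted by $\nu$.

\subsubsection{Properties of the stabilization problem}
The following three properties are the results of this paper.
\begin{itemize}
\item \textbf{Property 1.} \emph{Assume (N1). If the loop is stabilizable with length $L$, then $\alpha s<1$ and \eqref{eq:main} holds. If the unstable modes are fully actuated, the converse is also true.}

\item \textbf{Property 2.} \emph{Assume (N2) and let}
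\begin{align}
\beta_0=1,\qquad \beta_j=\sum_{i=1}^{\min(r,j)}pq^{i-1}\beta_{j-i}\quad (j\geq1).\label{eq:betaconst}
\end{align}
\emph{If the loop is stabilizable with length $L$, then}
\begin{align}
\alpha^r(\alpha-1)<\frac{p}{q}\sum_{j=0}^{L-1}\frac{\beta_j}{(\alpha q)^j}.\label{eq:main2}
\end{align}
\emph{If the unstable modes are fully actuated, the converse is also true.}

\item \textbf{Property 3.} \emph{Assume (N3), or (N1) with $\alpha s<1$. Then $L_{\min}<\infty$ if and only if $\alpha q<1$. If the plant and the sensor network are fixed and $\eps=1-\alpha q\downarrow0$, then}
\begin{align}
\frac{\ln(1/\eps)}{\ln(1/\lambda)}-O(1)\ \leq\ L_{\min}\ \leq\ (2\nu-1)\frac{\ln(1/\eps)}{\ln(1/\lambda)}+O(1).\label{eq:bounds}
\end{align}
\emph{If $m=1$ or $\nu=1$, then}
\begin{align}
L_{\min}=(2\nu-1)\frac{\ln(1/\eps)}{\ln(1/\lambda)}+O(1).\label{eq:sharp}
\end{align}
\end{itemize}

For example, the plant $x_{k+1}=2x_k+u_k$ under (N1) has $L_{\min}=3$ for $q=s=0.2$ and $L_{\min}=9$ for $q=s=0.249$. For a delay of one step, $\beta_j=p^j$ and \eqref{eq:main2} becomes
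\begin{align}
\alpha<\sum_{j=0}^{L}\left(\frac{1-q}{\alpha q}\right)^j.
\end{align}
For $L=1$, the difference of the two sides of \eqref{eq:main} equals $(1-\alpha qs)\big(1-qs-\alpha(q+s-2qs)\big)$, and \eqref{eq:main2} reads $q<1/(\alpha^{r+1}-\alpha^r+1)$. These are the known conditions mentioned in the introduction.

Conditions \eqref{eq:main} and \eqref{eq:main2} involve the plant only through $\alpha$. Under (N1) or (N2), a fully actuated plant thus needs the same length as a scalar one, whatever $\nu$ is. So both bounds in \eqref{eq:bounds} are attained for every $\nu$. For general multi-input plants with $\nu>1$, only \eqref{eq:bounds} is claimed.

\subsection{Solving the stabilization problem}
First, the packet is split into the expected buffer content and a revision. Then three expected values are calculated:
\begin{itemize}
\item $E_1$, the second moment of the difference between packet and buffer,
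\item $E_2$, the variance of the update that a sensor packet causes in the controller's prediction,
\item $E_3$, the covariance of the state estimation error.
\end{itemize}
Properties 1 and 2 follow from $E_2$. Property 3 follows from $E_1$ and $E_3$.

The Euclidean norm and the induced matrix norm are written as $|\cdot|$. A random sequence $(y_k)$ is called square summable if $\sum_k\E|y_k|^2<\infty$. At any fixed time all variables take finitely many values, so their moments exist.

The stable part of the state is square summable whenever $(u_k)$ is, so it can be removed. From now on $(A,B)=(A_u,B_u)$. In particular, $A$ is invertible and $(A,B)$ is controllable.

The symbols $c$ and $C$ denote positive constants that may change from line to line. They depend only on the plant, the sensor network and a compact subinterval of $(0,1)$ containing $q$. They do not depend on $L$ or on the control law.

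\subsubsection{Extended state vector}
For $v\in\mathbb{R}^{Lm}$ let $v^{(j)}=0$ for $j\geq L$, and define $S$ and $G$ by
\begin{align}
(Sv)^{(j)}=v^{(j+1)},\qquad Gv=\sum_{j=0}^{L-1}A^{-j-1}Bv^{(j)}.
\end{align}
The state is extended by the vector $b_k\in\mathbb{R}^{Lm}$ of stored inputs that are still to be applied just before packet $k$ is sent. With $b_0=0$ and $\delta_k=\tilde{u}_k-b_k$,
\begin{align}
b_k^+=b_k+\gamma_k\delta_k,\qquad x_{k+1}=Ax_k+B(b_k^+)^{(0)},\qquad b_{k+1}=Sb_k^+.\label{eq:dyn}
\end{align}
Since $AGv=Bv^{(0)}+GSv$, the vector $z_k=x_k+Gb_k$ satisfies $z_0=x_0$ and
\begin{align}
z_{k+1}=A(x_k+Gb_k^+)=A(z_k+\gamma_kG\delta_k).\label{eq:z}
\end{align}
It is the part of the state that the stored inputs fail to cancel.

Let $\hat{x}_k$, $\hat{b}_k$, $\hat{z}_k$ be the expected values of $x_k$, $b_k$, $z_k$ given $\cG_k$. They are averages over $\gamma_{\sigma_k},\dots,\gamma_{k-1}$, on which $\tilde{u}_0,\dots,\tilde{u}_k$ do not depend. They are therefore obtained by running \eqref{eq:dyn} from time $\sigma_k$ with $\gamma_t$ replaced by $p$. This requires only $\mathcal{I}_k$, because the acknowledgment $d_{\sigma_k-1}$ and the past packets determine $b_{\sigma_k}$. Every packet can be written as
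\begin{align}
\tilde{u}_k=\hat{b}_k+w_k\label{eq:law}
\end{align}
with a $\cG_k$-measurable \emph{revision} $w_k$.

Let $\xi_t=\gamma_t-p$, which has mean $0$ and variance $pq$. Fix $k$ and write $\check{y}=y-\E\{y\,|\,\cG_k\}$ for any variable $y$. Then $\check{x}_{\sigma_k}=0$ and $\check{b}_{\sigma_k}=0$. From $b_t^+=qb_t+p\tilde{u}_t+\xi_t\delta_t$ it follows that
\begin{align}
\check{b}_t^+=q\check{b}_t+\xi_t\delta_t,\qquad\sigma_k\leq t\leq k.\label{eq:rec1}
\end{align}
Under (N1), $\sigma_t=\sigma_k$ for these $t$. Thus $\E\{b_t\,|\,\cG_k\}=\hat{b}_t$ and $\delta_t=w_t-\check{b}_t$, so \eqref{eq:rec1} can also be written as
\begin{align}
\check{b}_t^+=(1-\gamma_t)\check{b}_t+\xi_tw_t.
\end{align}
Solving these recursions gives $\check{b}_i^+=\sum_{t=\sigma_k}^{i}\xi_t\,\omega_{t,i-t}S^{i-t}y_t$ for $\sigma_k\leq i\leq k$, with either of the choices
\begin{alignat}{3}
\omega_{t,j}&=q^j,\qquad& y_t&=\delta_t\qquad&&\text{for all models,}\label{eq:choice1}\\
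\omega_{t,j}&=\chi_{t,j}:=\prod_{l=1}^{j}(1-\gamma_{t+l}),\qquad& y_t&=w_t\qquad&&\text{for (N1).}\label{eq:choice2}
\end{alignat}
Inserting this in \eqref{eq:dyn}, \eqref{eq:z} and $\delta_k=w_k-\check{b}_k$ yields
\begin{align}
e_k:=x_k-\hat{x}_k&=\sum_{t=\sigma_k}^{k-1}\xi_t\sum_{j=0}^{k-1-t}\omega_{t,j}A^{k-1-t-j}By_t^{(j)},\label{eq:e}\\
\check{z}_{k+1}&=\sum_{t=\sigma_k}^{k}\xi_t\sum_{j=0}^{L-1}\omega_{t,\min(j,k-t)}A^{k-t-j}By_t^{(j)},\label{eq:zcheck}\\
\delta_k&=w_k-\sum_{t=\sigma_k}^{k-1}\xi_tq^{k-1-t}S^{k-t}\delta_t.\label{eq:delta}
\end{align}
Given $\mathbf{r}$, two summands with indices $t<t'$ in any of these sums are uncorrelated. For \eqref{eq:choice1}, $\xi_{t'}$ is independent of all other factors of their product. For \eqref{eq:choice2}, the same holds for $\xi_t$. The summands in \eqref{eq:delta} are also uncorrelated with $w_k$.

Next, it is shown that
\begin{align}
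J<\infty\quad\Leftrightarrow\quad(\hat{z}_k)\text{ and }(w_k)\text{ are square summable,}\label{eq:equiv}
\end{align}
and that $(z_k)$ and $(\delta_k)$ are square summable in this case.

Let $J<\infty$. The event $d_{k+j}=j$ has probability $pq^j$ and is independent of $\tilde{u}_k$. Sorting the input cost by packets, as in \cite{Palmisano2020}, gives
\begin{align}
\sum_k\E|u_k|^2=\sum_k\sum_{j=0}^{L-1}pq^j\,\E|\tilde{u}_k^{(j)}|^2.
\end{align}
So $\tilde{u}$ is square summable, and then so are $b$, $\delta$, $z$, $\hat{b}$, $\hat{z}$ and $w$.

Conversely, let $\hat{z}$ and $w$ be square summable. If $b^{(j)}$ is square summable, then so is $\tilde{u}^{(j)}$ by \eqref{eq:law}. For $j\geq1$ so is $b^{(j-1)}$, because $b_{k+1}^{(j-1)}\in\{b_k^{(j)},\tilde{u}_k^{(j)}\}$. Starting from $b^{(L-1)}=0$, this shows that $b$, $\tilde{u}$, $\delta$ and $u$ are square summable. Under (N3), \eqref{eq:e} has at most $\overline{r}$ summands, so $e$ and $x=\hat{z}-G\hat{b}+e$ are square summable. Under (N1), $\hat{z}_k=z_k$ on the event $r_k=0$, which is independent of $z_k$. Thus $(1-s)\E|z_k|^2\leq\E|\hat{z}_k|^2$, and $x=z-Gb$ is square summable.

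\subsubsection{Expected value $E_1$}
Let $E_1(k)=\E\{\delta_k\delta_k^T\}$. Due to \eqref{eq:delta},
\begin{align}
\E\{\delta_k\delta_k^T\,|\,\mathbf{r}\}=\E\{w_kw_k^T\,|\,\mathbf{r}\}+\sum_{i=\sigma_k}^{k-1}pq^{2(k-i)-1}S^{k-i}\,\E\{\delta_i\delta_i^T\,|\,\mathbf{r}\}(S^{k-i})^T.
\end{align}
Induction on $k$ yields
\begin{align}
\E\{\delta_k\delta_k^T\,|\,\mathbf{r}\}=\sum_{t=0}^{k}q^{k-t}\beta_{t,k}\,S^{k-t}\,\E\{w_tw_t^T\,|\,\mathbf{r}\}(S^{k-t})^T
\end{align}
with
\begin{align}
\beta_{t,t}=1,\qquad\beta_{t,k}=\sum_{i=\max(t,k-r_k)}^{k-1}pq^{k-1-i}\beta_{t,i}\quad(k>t).\label{eq:beta}
\end{align}
Here $\beta_{t,k}$ depends only on $r_{t+1},\dots,r_k$, and $\E\{w_tw_t^T\,|\,\mathbf{r}\}$ only on $r_0,\dots,r_t$. With $\bar\beta_j(a)=\E\{\beta_{t,t+j}\,|\,r_t=a\}$, the Markov property gives
\begin{align}
E_1(k)=\sum_{j=0}^{k}q^jS^j\,\E\left\{\bar\beta_j(r_{k-j})\,w_{k-j}w_{k-j}^T\right\}(S^j)^T.\label{eq:E1}
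\end{align}
Under (N2), $\bar\beta_j(r)$ is the number $\beta_j$ from \eqref{eq:betaconst}.

In order to estimate $\bar\beta_j$, the solution of \eqref{eq:beta} is written as
\begin{align}
\beta_{t,k}=\mathbb{P}\big(\gamma_k=1\text{ and }d_{l-1}<r_l\text{ for all }t<l\leq k\ \big|\ \gamma_t=1,\ \mathbf{r}\big).\label{eq:betaprob}
\end{align}
Indeed, if $i\in\{t,\dots,k-1\}$ is the last arrival before $k$, the conditions for $i<l\leq k$ read $l-r_l\leq i$. They reduce to $k-r_k\leq i$, so the right side of \eqref{eq:betaprob} satisfies \eqref{eq:beta}.

Let $j\geq1$. Under (N1), the conditions on $d_{l-1}$ hold if and only if $r_{t+1},\dots,r_k$ are all non-zero, so $\bar\beta_j(a)=ps^j$. Under (N3), $T$ contains the transition probabilities of $(r_l,d_{l-1})$ within the set $d_{l-1}<r_l$, so
\begin{align}
\bar\beta_j(a)=p\sum_{a'\geq1}\Psi(a,a')\,(T^{j-1}\mathbf{1})_{(a',0)},\qquad\text{where }\sum_{a'\geq1}\Psi(a,a')>0.
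\end{align}
The vector of ones $\mathbf{1}$ lies between two positive multiples of the Perron vector of $T$. This vector, once normalized, and $\lambda$ depend continuously on $q$. Therefore, for all models and all $a$,
\begin{align}
c\lambda^j\leq\bar\beta_j(a)\leq C\lambda^j,\qquad j\geq0.\label{eq:betabound}
\end{align}

\subsubsection{Expected value $E_2$}
In this section (N1) or (N2) is assumed. Due to \eqref{eq:z} and \eqref{eq:law},
\begin{align}
\hat{z}_{k+1}=A(\hat{z}_k+pGw_k)+\eta_{k+1},\qquad\eta_{k+1}=\E\{\check{z}_{k+1}\,|\,\cG_{k+1}\},
\end{align}
where $\E\{\eta_{k+1}\,|\,\cG_k\}=0$. With the choice \eqref{eq:choice1}, $\eta_{k+1}$ consists of the summands of \eqref{eq:zcheck} with $t<\sigma_{k+1}$.

Let $\|x\|=|Wx|$ for some complex matrix $W$, and let $E_2(k)=\E\|\eta_{k+1}\|^2$. Then
\begin{align}
\E\|\hat{z}_{k+1}\|^2=\E\|A(\hat{z}_k+pGw_k)\|^2+E_2(k).\label{eq:energy}
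\end{align}
It is shown below that
\begin{align}
E_2(k)=\sum_{t=0}^{k}\E\,\phi_{k-t}(w_t)\label{eq:E2}
\end{align}
with non-negative quadratic forms $\phi_\ell$ that do not depend on the control law. Thus $\Phi(v)=\sum_{\ell\geq0}\phi_\ell(v)\in[0,\infty]$ is the total variance caused by a revision $v$. With
\begin{align}
\kappa(\mu)=\begin{cases}
(1-s)\sum_{\ell=0}^{\infty}(\mu s)^\ell q^{\min(\ell,L-1)}&\text{for (N1)}\\[1ex]
\mu^r\Big/\sum_{j=0}^{L-1}\beta_j(\mu q)^{-j}&\text{for (N2),}
\end{cases}\label{eq:kappa}
\end{align}
the following two matching bounds are shown as well:
\begin{itemize}
\item[(a)] If $\|Ax\|^2=\alpha\|x\|^2$ for all $x$, then $\Phi(v)\geq pq\alpha\,\kappa(\alpha)\|Gv\|^2$ for all $v$, where $\infty\cdot0=0$.
\item[(b)] If $\|Ax\|^2\leq\mu\|x\|^2$ for all $x$ and $B$ has full row rank, then there is a real matrix $F$ with $GF=I$ and $\Phi(Fg)\leq pq\mu\,\kappa(\mu)\|g\|^2$ for all $g$.
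\end{itemize}

\paragraph{Drop-outs.} Here $\eta_{k+1}=[r_{k+1}=0]\,\check{z}_{k+1}$, and \eqref{eq:zcheck} is evaluated with \eqref{eq:choice2}. For $t\leq k$, the event $\{\sigma_k\leq t,\ r_{k+1}=0\}$ has probability $(1-s)s^{k-t}$. This event, $\xi_t$, $(\chi_{t,j})_j$ and $w_t$ are mutually independent. Since the summands are uncorrelated, \eqref{eq:E2} holds with
\begin{align}
\phi_\ell(v)=pq(1-s)s^\ell\ \E\Big\|\sum_{j=0}^{L-1}\chi_{0,\min(j,\ell)}A^{\ell-j}Bv^{(j)}\Big\|^2.
\end{align}
With probability $q^{\min(\ell,L-1)}$ all factors $\chi$ in this sum equal $1$, and the sum is then $A^{\ell+1}Gv$. This gives (a).

For (b), let the last entry of $Fg$ be $B^\dagger A^Lg$, where $\dagger$ denotes the pseudoinverse, and let all other entries be zero. Then $GF=I$ and the sum equals $\chi_{0,\min(L-1,\ell)}A^{\ell+1}g$, which gives (b).

\paragraph{Constant delay.} Here $\eta_{k+1}=0$ for $k<r$, and otherwise
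\begin{align}
\eta_{k+1}=\xi_{k-r}\sum_{i=0}^{L-1}q^{\min(i,r)}A^{r-i}B\delta_{k-r}^{(i)}.
\end{align}
Using \eqref{eq:E1}, \eqref{eq:E2} holds with
\begin{align}
\phi_{r+j}(v)=pq^{j+1}\beta_j\,\|A^{r+1+j}h_j\|^2,\qquad h_j=\sum_{i=j}^{L-1}q^{\min(i-j,r)}A^{-i-1}Bv^{(i)}\label{eq:phiconst}
\end{align}
for $0\leq j<L$, and $\phi_\ell=0$ for all other $\ell$. In terms of $g_j=\sum_{i\geq j}A^{-i-1}Bv^{(i)}$, one has $h_j=g_j-\sum_{i=1}^{r}pq^{i-1}g_{j+i}$. Due to \eqref{eq:betaconst}, all $g_j$ with $j\geq1$ cancel in
\begin{align}
\sum_{j=0}^{L-1}\beta_jh_j=g_0=Gv.\label{eq:renewal}
\end{align}
The Cauchy--Schwarz inequality yields
\begin{align}
\|Gv\|^2\leq\sum_{j=0}^{L-1}\beta_j(\alpha q)^{-j}\ \sum_{j=0}^{L-1}\beta_j(\alpha q)^{j}\|h_j\|^2,
\end{align}
which is (a).

The map $v\mapsto(h_0,\dots,h_{L-1})$ is block triangular with diagonal blocks $A^{-j-1}B$. If $B$ has full row rank, $v=Fg$ can therefore be chosen such that
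\begin{align}
h_j=\frac{(\mu q)^{-j}}{\sum_{i=0}^{L-1}\beta_i(\mu q)^{-i}}\ g,\qquad 0\leq j<L.
\end{align}
Then $GF=I$ by \eqref{eq:renewal}, and inserting $h_j$ in \eqref{eq:phiconst} gives (b).

\subsubsection{Expected value $E_3$}
Let $E_3(k)=\E\{e_ke_k^T\}$ and $\Sigma_k=\E\{z_kz_k^T\}$. Equation \eqref{eq:z} can be written as
\begin{align}
z_{k+1}=(1-\gamma_k)Az_k+\gamma_kA(e_k+\hat{z}_k+Gw_k).
\end{align}
The error $e_k$ is uncorrelated with the $\cG_k$-measurable vector $\hat{z}_k+Gw_k$, so
\begin{align}
\Sigma_{k+1}\succeq qA\Sigma_kA^T+pAE_3(k)A^T,\qquad\text{with equality if }Gw_k=-\hat{z}_k.\label{eq:Sigma}
\end{align}
A lower and an upper bound on $E_3$ are needed.

If $r_{k+1}\geq1$, the expansion \eqref{eq:e} of $e_{k+1}$ with \eqref{eq:choice1} contains the summand $\xi_kB\delta_k^{(0)}$. This event has a probability of at least $c$ given $r_0,\dots,r_k$ and $(\gamma_t)$. Since the summands are uncorrelated, every control law satisfies
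\begin{align}
E_3(k+1)\succeq c\,B\,\E\big\{\delta_k^{(0)}(\delta_k^{(0)})^T\big\}B^T.\label{eq:E3low}
\end{align}

Now assume (N3), or (N1) with $\alpha s<1$. Let $L\geq n$ and let only the last $n$ entries of each revision be non-zero. Then, for all $N$,
\begin{align}
\sum_{k=0}^{N}\E|e_k|^2\leq C(q\lambda)^L\sum_{k=0}^{N}\E|w_k|^2.\label{eq:E3up}
\end{align}
Under (N3), \eqref{eq:e} gives $|e_k|^2\leq C\sum_{t=\sigma_k}^{k-1}\sum_{i<\overline{r}}|\delta_t^{(i)}|^2$ with $\sigma_k\geq k-\overline{r}$. Due to \eqref{eq:E1} and \eqref{eq:betabound},
\begin{align}
\E|\delta_t^{(i)}|^2\leq C\sum_{j=0}^{t}(q\lambda)^j\,\E|w_{t-j}^{(i+j)}|^2.
\end{align}
Only $j$ with $L-n\leq i+j<L$ contribute, which yields \eqref{eq:E3up}.

Under (N1), \eqref{eq:e} is evaluated with \eqref{eq:choice2}. The inner sum has at most $n$ non-zero terms, $\mathbb{P}(\sigma_k\leq t)=s^{k-t}$ and $\E\chi_{t,j}^2=q^j$, so
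\begin{align}
\E|e_k|^2\leq npq\sum_{t=0}^{k-1}\ \sum_{j=0}^{k-1-t}s^{k-t}q^j\,|A^{k-1-t-j}B|^2\ \E|w_t^{(j)}|^2.
\end{align}
After summing over $k$, the coefficient of $\E|w_t^{(j)}|^2$ is at most $n(qs)^j\sum_{i\geq0}s^i|A^iB|^2$. The series converges since $\alpha s<1$, and $j\geq L-n$. This again yields \eqref{eq:E3up}.

\subsubsection{Exact conditions: Properties 1 and 2}
It is shown that
\begin{align}
(\alpha-1)\,q\,\kappa(\alpha)<p\label{eq:crit}
\end{align}
is necessary, and that it is sufficient if $B$ has full row rank. Both directions use the identity
\begin{align}
\|z+pg\|^2+pq\kappa\|g\|^2=\frac{q\kappa}{p+q\kappa}\|z\|^2+p(p+q\kappa)\Big\|g+\frac{z}{p+q\kappa}\Big\|^2,\qquad0<\kappa<\infty.\label{eq:square}
\end{align}

In order to show necessity, $W$ is chosen as a left eigenvector of $A$ for an eigenvalue of modulus $\rho(A)$, so that (a) applies. Let $Wx_0\neq0$ and $J<\infty$. Then $Z=\sum_k\E\|\hat{z}_k\|^2$ is finite and positive. Summing \eqref{eq:energy} over $k$ and using \eqref{eq:E2}, (a) and \eqref{eq:square} gives
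\begin{align}
Z-\|x_0\|^2\geq\alpha\sum_{k=0}^{\infty}\E\left\{\|\hat{z}_k+pGw_k\|^2+pq\kappa\|Gw_k\|^2\right\}\geq\frac{\alpha q\kappa}{p+q\kappa}\,Z
\end{align}
for every finite $\kappa$ with $0<\kappa\leq\kappa(\alpha)$. Hence $(\alpha-1)q\kappa<p$ for all these $\kappa$. So $\kappa(\alpha)$ is finite and \eqref{eq:crit} holds.

In order to show sufficiency, let \eqref{eq:crit} hold. Under (N1) this implies $\alpha s<1$, so in both models $\kappa$ is continuous at $\alpha$. Choose $\mu>\alpha$ with $(\mu-1)q\kappa(\mu)<p$. Since $\mu>\rho(A)^2$, there is an invertible $W$ with $\|Ax\|^2\leq\mu\|x\|^2$. With $F$ from (b), the control law is
\begin{align}
\tilde{u}_k=\hat{b}_k-\frac{1}{p+q\kappa(\mu)}\,F\hat{z}_k.
\end{align}
Due to \eqref{eq:energy}, \eqref{eq:E2}, (b) and \eqref{eq:square}, the sums $Z_N=\sum_{k=0}^{N}\E\|\hat{z}_k\|^2$ satisfy
\begin{align}
Z_{N+1}\leq\|x_0\|^2+\frac{\mu q\kappa(\mu)}{p+q\kappa(\mu)}\,Z_N.
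\end{align}
The factor is less than $1$, so $Z_N$ is bounded and $J<\infty$ by \eqref{eq:equiv}.

It remains to evaluate \eqref{eq:crit}. Under (N2) it is \eqref{eq:main2}, which completes the proof of Property~2. Under (N1), $\kappa(\alpha)$ is finite if and only if $\alpha s<1$, and then
\begin{align}
\kappa(\alpha)=(1-s)\left(\frac{1-(\alpha qs)^L}{1-\alpha qs}+\frac{(\alpha qs)^L}{q(1-\alpha s)}\right)
=\frac{1-s}{1-\alpha qs}\left(1+\frac{p\,(\alpha qs)^L}{q(1-\alpha s)}\right).
\end{align}
So \eqref{eq:crit} can be written as
\begin{align}
\frac{(\alpha-1)\,p\,(1-s)(\alpha qs)^L}{1-\alpha s}<p(1-\alpha qs)-(\alpha-1)q(1-s)=(1-\alpha q)(1-qs).
\end{align}
This is \eqref{eq:main}, which completes the proof of Property~1.

\subsubsection{Minimal packet length: Property 3}
With probability $q^k$ the first $k$ packets are dropped and $x_k=A^kx_0$. Therefore $\alpha q<1$ is necessary. From now on $\eps=1-\alpha q>0$.

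\paragraph{Upper bound.} Let $L\geq n$. The first $L-n$ entries of $w_k$ are set to zero, and the others to
\begin{align}
\begin{bmatrix}w_k^{(L-n)}\\ \vdots\\ w_k^{(L-1)}\end{bmatrix}
=-\begin{bmatrix}A^{n-1}B&\cdots&AB&B\end{bmatrix}^\dagger A^L\hat{z}_k.\label{eq:deadbeat}
\end{align}
Then $Gw_k=-\hat{z}_k$ by controllability, and $\E|w_k|^2\leq C\,\E|A^Lz_k|^2$. Let $Y_N=\sum_{k=0}^{N}\E|A^Lz_k|^2$. Solving \eqref{eq:Sigma}, which holds with equality, and inserting \eqref{eq:E3up} yields
\begin{align}
Y_N\leq C\,\Gamma\Big(|x_0|^2+\sum_{k=0}^{N}\E|e_k|^2\Big)\leq C\,\Gamma\left(|x_0|^2+(q\lambda)^LY_N\right)
\end{align}
with
\begin{align}
\Gamma=\sum_{i=0}^{\infty}q^i|A^{L+i}|^2\leq C\alpha^L\sum_{i=0}^{\infty}(1-\eps)^i(L+i)^{2\nu-2}\leq C\alpha^L\eps^{-1}\left(L+\eps^{-1}\right)^{2\nu-2}.
\end{align}
Since $\alpha q<1$, $Y_N$ is bounded whenever
\begin{align}
C\lambda^L\eps^{-1}\left(L+\eps^{-1}\right)^{2\nu-2}<1,\label{eq:smallgain}
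\end{align}
and then $J<\infty$ by \eqref{eq:equiv}.

For fixed $\eps$, \eqref{eq:smallgain} holds for all large $L$, so $L_{\min}<\infty$. For $L\leq1/\eps$, the left side of \eqref{eq:smallgain} is at most $C\lambda^L\eps^{1-2\nu}$. As $\eps\downarrow0$, $\lambda$ stays in a compact subinterval of $(0,1)$. The least $L\geq n$ with $C\lambda^L\eps^{1-2\nu}<1$ is then below $1/\eps$, which gives the upper bound in \eqref{eq:bounds}.

\paragraph{Lower bound.} Let $\eps\leq1/2$. Put $\nu'=\nu$ if $m=1$, and $\nu'=1$ otherwise. There is a matrix $W\in\mathbb{C}^{\nu'\times n}$ of full row rank with
\begin{align}
WA=\Lambda W,\qquad\Lambda=\zeta I+V,\qquad|\zeta|^2=\alpha,
\end{align}
where $V$ is a nilpotent Jordan block of size $\nu'$. The matrix $WB$ is a single column or a single row, so $WB=f\theta^T$ with $f\in\mathbb{C}^{\nu'}$ and $\theta\in\mathbb{C}^m$. By controllability, $f,Vf,\dots,V^{\nu'-1}f$ is a basis of $\mathbb{C}^{\nu'}$.

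Let $Wx_0\neq0$ and consider any control law with $J<\infty$. Define
\begin{align}
\bar{z}_k=\Lambda^LWz_k,\qquad Y=\sum_{k=0}^{\infty}\E|\bar{z}_k|^2,\qquad D_i=\sum_{k=0}^{\infty}\E|\theta^T\delta_k^{(i)}|^2.
\end{align}
These sums are finite and $Y>0$. The bound on $L$ is obtained by comparing $Y$ with $D_0$ in two ways.

Due to \eqref{eq:E1} and \eqref{eq:betabound}, $D_i$ lies between $c$ times and $C$ times
\begin{align}
\sum_{j=i}^{L-1}(q\lambda)^{j-i}\sum_{t=0}^{\infty}\E|\theta^Tw_t^{(j)}|^2.
\end{align}
Therefore $D_i\leq C(q\lambda)^{-i}D_0$. From \eqref{eq:z} follows
\begin{align}
\bar{z}_k=\Lambda^{-1}\bar{z}_{k+1}-\gamma_k\sum_{i=0}^{L-1}\Lambda^{L-1-i}f\,\theta^T\delta_k^{(i)}.
\end{align}
This relation can be iterated forward in time because $\sum_j|\Lambda^{-j}|<\infty$ and $\E|\bar{z}_k|^2\to0$. The triangle inequality for square summable sequences gives, with $l=L-i$,
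\begin{align}
\sqrt{Y}\leq C\sum_{i=0}^{L-1}|\Lambda^{L-1-i}|\sqrt{D_i}\leq C(q\lambda)^{-L/2}\sqrt{D_0}\ \sum_{l=1}^{\infty}l^{\nu'-1}(\alpha q\lambda)^{l/2}.
\end{align}
The series is bounded because $\alpha q\lambda\leq\lambda<1$. Hence
\begin{align}
Y\leq C(q\lambda)^{-L}D_0,\label{eq:Yup}
\end{align}
and in particular $D_0>0$.

On the other hand, let $\bar\Sigma=\sum_kW\Sigma_kW^*$. Summing \eqref{eq:Sigma} over $k$ and using \eqref{eq:E3low} yields
\begin{align}
\bar\Sigma\succeq q\Lambda\bar\Sigma\Lambda^*+cD_0\,\Lambda ff^*\Lambda^*.
\end{align}
In the basis $f,Vf,\dots,V^{\nu'-1}f$, the last coordinate of $\Lambda^lf$ is $\binom{l}{\nu'-1}\zeta^{l-\nu'+1}$. Iterating the last inequality therefore gives
\begin{align}
Y\geq cD_0\sum_{i=0}^{\infty}q^i|\Lambda^{L+i+1}f|^2\geq cD_0\,\alpha^L\sum_{i=0}^{\infty}(1-\eps)^i\binom{i}{\nu'-1}^2\geq cD_0\,\alpha^L\eps^{1-2\nu'}.\label{eq:Ylow}
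\end{align}
Combining \eqref{eq:Yup} and \eqref{eq:Ylow} results in $(\alpha q\lambda)^L\leq C\eps^{2\nu'-1}$, so
\begin{align}
L\geq\frac{(2\nu'-1)\ln(1/\eps)-\ln C}{\ln(1/\lambda)-\ln(1-\eps)}=(2\nu'-1)\frac{\ln(1/\eps)}{\ln(1/\lambda)}-O(1).
\end{align}
Since $\nu'\geq1$, this is the lower bound in \eqref{eq:bounds}. If $m=1$ or $\nu=1$, then $\nu'=\nu$ and \eqref{eq:sharp} follows. This completes the proof of Property~3.

The growth of $L_{\min}$ is caused entirely by the late sensor packets. If $r_k=0$ for all $k$, then $e_k=0$, and \eqref{eq:deadbeat} gives $\Sigma_{k+1}=qA\Sigma_kA^T$. In that case $L=n$ suffices for every $q<1/\alpha$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
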